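# Sharp Oracle Rates for Shrinkage Predictive Densities under α-divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely a predictive density can match the best conjugate shrinkage rule in the heteroskedastic Gaussian sequence model under α-divergence loss. George, Mukherjee and Yano [5] stated the rate $n^{-1/2}$ for the average logarithmic risk ratio, for all $\alpha\le1+2r_*$, where $r_*$ is the smallest future-to-past variance ratio. Under their assumptions we find an explicit threshold $\alpha_*\in(1,1+2r_*)$. For every $\alpha<\alpha_*$ the minimax rate is $n^{-1}$, with no logarithmic factor, and we construct estimators that attain it. This range includes the Hellinger, Kullback–Leibler, reverse Kullback–Leibler and Neyman $\chi^2$ losses. The threshold is sharp: when the variance ratios are equal, a logarithmic factor is unavoidable at $\alpha_*$, and above $\alpha_*$ no estimator approaches the oracle uniformly. We also show that the risk-estimate plug-in rule of [5] can fail to approach the oracle for every $|\alpha|<1$.

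**MSC2020 subject classifications:** Primary 62C12; secondary 62C20.

**Keywords:** predictive density, α-divergences, oracle inequality, minimax regret, empirical Bayes, phase transition.

## 1 Introduction

A predictive density estimate (prde) uses past data to assign a distribution to a future observation. In Gaussian models, shrinkage improves prdes much as it improves point estimates. Komaki [8] and George et al. [4] showed this for Kullback–Leibler (KL) loss, and Ghosh et al. [6] and Maruyama et al. [10] did so for α-divergences. These results lead to the question of how well the location and amount of shrinkage can be learned from the data.

Xie et al. [15] proved that minimizing an unbiased risk estimate is asymptotically optimal for heteroskedastic point estimation. Xu and Zhou [16] gave an oracle inequality for homoskedastic prediction under KL loss. The work closest to ours is George, Mukherjee and Yano [5], which treats heteroskedastic prediction under general α-divergence. Its main result, Theorem 4.3, asserts that a plug-in rule tuned by risk estimation has average logarithmic risk ratio $\rho_{n,\alpha}=O(n^{-1/2})$ relative to the oracle. Sarkar et al. [13] recently carried the KL theory to mixed models and non-Gaussian priors, with rates no faster than $n^{-1/2}$.

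More is known for point estimation, which corresponds to $\alpha=1$. Exponential weighting has total regret logarithmic in the number of candidates [9], and regret bounds for rich classes tuned by unbiased risk estimates appear in [7]. Bellec and Yang [1] obtained bounded total regret for ordered linear smoothers, which have a fixed shrinkage location. When $\alpha\ne\pm1$, however, the predictive risk is an exponential moment. It is governed by large deviations of the data, which bounds on expected quadratic loss do not control. Merhav [11] observed that criteria of this kind can have phase transitions.

We show that the optimal rate for $\rho_{n,\alpha}$ is $n^{-1}$ for all $\alpha$ below the threshold

$$
\alpha_*=1+2\beta_*,\qquad\text{where }\beta_*>0\text{ solves }\ \beta_*\big(1+\sqrt{1+\beta_*}\big)=r_*, \tag{1.1}
$$

and that this threshold cannot be raised. New estimators are needed, because the rate asserted in [5] does not hold for the actual risk of the rule proposed there.

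Our constructions use three earlier ideas. For $\alpha<1$ we enlarge the shrinkage family locally, so that evidence of misspecification becomes a gain in risk. This is in the spirit of the local exponential tilting of Takeuchi and Barron [14]. For $\alpha\ge1$ we use a penalized convex program modeled on Q-aggregation [2, 1]. We apply it to a weighted combination of past and future observations, which appears for $|\alpha|<1$ in the risk identities of [10].

## 2 Predictive Set-up

**Sequence model.** Let $X_i\sim N(\theta_i,\sigma_i^2)$ and $Y_i\sim N(\theta_i,r_i\sigma_i^2)$, $1\le i\le n$, be independent, with $\sigma_i$ and $r_i$ known. We observe $X$ and estimate the density $p_\theta$ of $Y$. Write $\phi(\cdot\,;v)$ for the $N(0,v)$ density. For fixed $M\ge1$ and $r_*>0$ we use the finite-sample form of the assumptions of [5]:

**[A1]** $\ \min_i\sigma_i^2\ge1/M$, $\ n^{-1}\sum_i\sigma_i^2\le M$, and $r_*\le r_i\le M$ for all $i$.

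**[A2]** $\ \theta\in\Theta_n=\{\theta:\|\theta\|^2\le Mn\}$.

Positive constants $c,C$ depend only on $(\alpha,r_*,M)$ and may change from line to line. Let $\mathcal I$ index the $\lceil n/2\rceil$ smallest variances. Then $\sigma_i^2\le2M$ for $i\in\mathcal I$.

**Risk and regret.** Put $a=(1+\alpha)/2$ and $b=(1-\alpha)/2$. For $\alpha\neq\pm1$ define

$$
A(\theta,\hat p)=\mathbb E_\theta\left[\left\{\frac{\hat p(Y|X)}{p_\theta(Y)}\right\}^{a}\right],\qquad R=\frac{1-A}{ab},\qquad \mathcal R=-\frac{\log A}{ab}.
$$

Here $R$ is the α-divergence risk, and $\mathcal R\ge0$ is an increasing function of it. At $\alpha=-1$ and $\alpha=1$, both denote the KL risk and the reverse KL risk respectively.

For $\alpha\le\alpha_U=1+2r_*$ and $\lambda=(\eta,\tau)\in\mathbb R\times[0,\infty)$, the Bayes prde under the i.i.d. $N(\eta,\tau)$ prior is [5, Lemma 2.1]

$$
\hat p[\lambda](y|x)=\prod_{i=1}^n\phi\big(y_i-w_ix_i-(1-w_i)\eta;\ (r_i+bw_i)\sigma_i^2\big),\qquad w_i=\frac{\tau}{\tau+\sigma_i^2}. \tag{2.1}
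$$

For $\alpha<\alpha_U$, setting all $w_i=1$ gives the uniform-prior rule $\hat p_{\mathsf U}$. The regret of a prde is

$$
\operatorname{Reg}(\theta,\hat p)=\mathcal R(\theta,\hat p)-\inf_\lambda\mathcal R(\theta,\hat p[\lambda]).
$$

For $\alpha\ne\pm1$ the criterion of [5] is $\rho_{n,\alpha}=|ab|\operatorname{Reg}/n$, except that their oracle confines $\eta$ between two sample quantiles. Our oracle is at least as good, so our upper bounds apply to theirs.

**The tilted law.** Given $\theta$ and $\hat p$, let $Q$ be the law whose density with respect to the true law of $(X,Y)$ is proportional to $(\hat p/p_\theta)^a$. It describes the data that determine the risk. For a coordinate with variance ratio $r$, define the following functions of $w$:

$$
P=r+bw,\qquad G=r+b^2w,\qquad D=G+abw^2=P-abw(1-w),\qquad J=2P+b^2(1-w),
$$

$$
\varrho(s,w)=\frac{(1-w)^2s}{2D}+\int_0^w\frac{vJ(v)}{2D(v)P(v)}\,dv,\qquad t(w)=\frac{w}{1-w}-\frac{abw^2}{P}.
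$$

We have $D\ge\min(P,G)>0$. If $\alpha<\alpha_U$, then $P,G,D,J\in[c,C]$ for all $w\in[0,1]$. The risk formula in the next lemma restates [5, Theorem 3.1].

**Lemma 2.1.** *Allow $(\eta,\tau)$ in (2.1) to vary with the coordinate. Then $\mathcal R=\sum_i\mathcal R_i$, where $\mathcal R_i=\varrho((\theta_i-\eta)^2/\sigma_i^2,w_i)$, and*

$$
\partial_w\varrho(s,w)=\frac{(1-w)J}{2D^2}\{t(w)-s\}. \tag{2.2}
$$

*Under $Q$ the $X_i$ are independent, with $X_i-\eta\sim N\big(P(\theta_i-\eta)/D,\ \sigma_i^2G/D\big)$. Moreover,*

$$
\partial_\eta\mathcal R_i=-e_{i1}\,\mathbb E_Q(X_i-\eta),\qquad \partial_\tau\mathcal R_i=-e_{i2}\,\mathbb E_Q\{(X_i-\eta)^2-\sigma_i^2-\tau\}, \tag{2.3}
$$

*where $e_{i1}=(1-w_i)^2/(\sigma_i^2P)$ and $e_{i2}=(1-w_i)^3J/(2\sigma_i^4P^2)$.*

**Lemma 2.2.** *Let $\alpha<\alpha_U$ and assume A1–A2. There is $K=K(\alpha,r_*,M)$ such that $\lambda\mapsto\mathcal R(\theta,\hat p[\lambda])$ has a global minimizer $\lambda^*$ in $\Lambda=[-K,K]\times[0,K]$. Its gradient vanishes at $\lambda^*$.*

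## 3 Risk Estimation and Calibration

**A locally enlarged mixture for $\alpha<1$.** On the grid $\mathcal G=n^{-1/2}(\mathbb Z\times\{1,2,\dots\})$ define

$$
S_1=\frac1{\sqrt n}\sum_{i\in\mathcal I}(x_i-\eta),\qquad S_2=\frac1{\sqrt n}\sum_{i\in\mathcal I}\{(x_i-\eta)^2-\sigma_i^2-\tau\},\qquad W_\lambda(x)=\frac1{(1+S_1^2)(1+S_2^2)}.
$$

Let $e_j^*=\min_{i\in\mathcal I}e_{ij}$, evaluated at $\tau$. For $\varepsilon\in\{-1,1\}^2$, let $\hat p[\lambda,\varepsilon]$ be the rule (2.1) with hyper-parameters

$$
\lambda+n^{-1/2}\big(\varepsilon_1e_1^*/e_{i1},\ \varepsilon_2e_2^*/e_{i2}\big)
$$

in the coordinates $i\in\mathcal I$, and $\lambda$ in the others. All the scale parameters remain nonnegative. Our estimator is

$$
\hat p_\alpha(y|x)=\frac{\sum_{\lambda\in\mathcal G}\sum_\varepsilon W_\lambda(x)\,\hat p[\lambda,\varepsilon](y|x)}{4\sum_{\lambda\in\mathcal G}W_\lambda(x)}. \tag{3.1}
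$$

It has no tuning constants. The weights concentrate near the moment estimator, which may be far from the oracle. In that case (2.3) shows that one of the four perturbations improves on the oracle by enough to pay for its small weight.

**Calibration on past and future for $\alpha\ge1$.** For these orders, a lower bound on one mixture weight no longer controls the risk. Write $\beta=-b\ge0$ and suppose $\alpha\le\alpha_*$, so that $\beta<r_*/2$. In this construction and its proofs we divide coordinate $i$ by $\sigma_i$. This preserves all risks and gives $X_i\sim N(\mu_i,1)$ and $Y_i\sim N(\mu_i,r_i)$, with $\mu_i=\theta_i/\sigma_i$.

For $m\in\mathbb R^n$ and $u\in[0,1]^n$ put

$$
p[m,u](y|x)=\prod_i\phi\big(y_i-x_i+u_i(x_i-m_i);\ r_i-\beta+\beta u_i\big).
$$

The rule $\hat p[\lambda]$ corresponds to $m_i(\lambda)=\eta/\sigma_i$ and $u_i(\lambda)=1-w_i$. With $\kappa_i=\beta u_i/(r_i-\beta)$, define

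$$
f_i(u_i)=\frac{u_i^2}{(r_i-\beta)(1+\kappa_i)(1+a\kappa_i)},\qquad h_i(u_i)=\frac{\log(1+\kappa_i)}{\beta}+\frac{\log(1+a\kappa_i)}{a\beta},
$$

where $h_i(u_i)=2u_i/r_i$ if $\beta=0$. Set

$$
U(m,u;z)=\frac12\sum_i\{f_i(u_i)(z_i-m_i)^2-h_i(u_i)\},\qquad z_i(x,y)=\frac{r_ix_i-\beta y_i}{r_i-\beta}.
$$

The function $U$ gives a risk estimate that remains exact when the hyper-parameters depend on $z$.

**Lemma 3.1.** *Let $1<\alpha\le\alpha_*$. For measurable $m(\cdot),u(\cdot)$ put $\tilde p(y|x)=p[m(z),u(z)](y|x)$ with $z=z(x,y)$. This function need not integrate to one in $y$. With independent $Z_i\sim N(\mu_i,r_i/(r_i-\beta))$,*

$$
A(\theta,\tilde p)=A(\theta,\hat p_{\mathsf U})\ \mathbb E\exp\{a\beta\,U(m(Z),u(Z);Z)\}.
$$

Thus the only cost of minimizing $U$ is the cost of normalizing $\tilde p$. To control it we need a minimizer that varies slowly with $z$. Write $U_\lambda(z)=U(m(\lambda),u(\lambda);z)$. For a signed measure $\omega$ on $\Lambda$, let

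$$
\|\omega\|_*^2=\iint(1+|\lambda-\lambda'|)e^{-|\lambda-\lambda'|}\,\omega(d\lambda)\,\omega(d\lambda').
$$

Let $\omega_z$ be the probability measure on $\Lambda$ that minimizes

$$
\int U_\lambda(z)\,\omega(d\lambda)+\gamma\|\omega\|_*^2. \tag{3.2}
$$

We take $\gamma=c_0n$ with a small constant $c_0$ if $\alpha<\alpha_*$, and $\gamma=1$ if $\alpha=\alpha_*$. Each $f_i$ is strictly increasing. With $F_i(\lambda)=f_i(u_i(\lambda))$, define

$$
\hat u_i(z)=f_i^{-1}\Big(\int F_i\,d\omega_z\Big),\qquad \hat m_i(z)=\frac{\int F_i\,m_i\,d\omega_z}{\int F_i\,d\omega_z}.
$$

**Lemma 3.2.** *Assume A1 and $1\le\alpha\le\alpha_*$. If $c_0$ is small enough, then for every $z$,*

$$
U(\hat m(z),\hat u(z);z)\le\min_{\lambda\in\Lambda}U_\lambda(z)+1. \tag{3.3}
$$

*For $F\in C^3(\Lambda)$, the function $z\mapsto\int F\,d\omega_z$ is locally Lipschitz, and almost everywhere*

$$
\Big|\partial_j\int F\,d\omega_z\Big|\le C\|F\|_{C^3}\frac{1+|z_j|}{\gamma},\qquad |\partial_j\hat u_i|+|\partial_j\hat m_i|\le C\,\frac{1+|z_j|}{\gamma}. \tag{3.4}
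$$

Let $\tilde p$ be the function in Lemma 3.1 built from $(\hat m,\hat u)$. For $\alpha=1$ we have $z=x$, and we set $\hat p_1=\tilde p$. For $1<\alpha\le\alpha_*$ and a sufficiently large constant $L$, we set

$$
\hat p_\alpha(y|x)=\begin{cases}\tilde p(y|x)/N(x),&\|x\|^2\le Ln,\\ \hat p_{\mathsf U}(y|x),&\text{otherwise,}\end{cases}\qquad N(x)=\int\tilde p(y|x)\,dy. \tag{3.5}
$$

The constants $K,c_0,L$ depend only on $(\alpha,r_*,M)$.

## 4 Theory Results

Our main result bounds the regret by a constant that does not depend on the dimension.

**Theorem 4.1.** *Assume A1. For every $\alpha<\alpha_*$ and every $n\ge1$,*

$$
\sup_{\theta\in\Theta_n}\operatorname{Reg}(\theta,\hat p_\alpha)\le C.
$$

*In particular, $\rho_{n,\alpha}\le C/n$. At $\alpha=\alpha_*$ the supremum is at most $C\log^2(en)$. It is at most $C\log(en)$ if, in addition, $(\sigma_i,r_i)$ does not depend on $i$.*

For the lower bounds, let $\mathfrak M_n=\inf_{\hat p}\sup_{\theta\in\Theta_n}\operatorname{Reg}(\theta,\hat p)$, where the infimum is over all prdes.

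**Theorem 4.2.** *Assume A1 and $\alpha\le\alpha_U$.*

*(a) For every $n$, $\mathfrak M_n\ge c$.*

*(b) Let $\alpha=1+2\beta>1$, and put*

$$
\Gamma_i=\frac{2\beta r_i+\beta^3}{r_i^2},\qquad \bar\Gamma=\frac1n\sum_i\frac{\Gamma_i-1}{\sigma_i^4}.
$$

*If $\bar\Gamma\ge0$, then*

$$
\mathfrak M_n\ge\max\Big\{\frac{\log n}{6a},\ c\,\bar\Gamma^3n\Big\}-C.
$$

The sign of $\Gamma_i-1$ is that of $\beta(1+\sqrt{1+\beta})-r_i$. Also $\mathfrak M_n\le Cn$ always holds, since $\mathcal R(\theta,\hat p[0,0])=\sum_i\theta_i^2/(2r_i\sigma_i^2)$. When all $r_i$ equal $r_*$, the two theorems therefore give the following orders for any variances satisfying A1.

| Divergence order | Minimax regret $\mathfrak M_n$ |
|---|---|
| $\alpha<\alpha_*$ | $1$ |
| $\alpha=\alpha_*$ | between $\log n$ and $\log^2n$; exactly $\log n$ for equal $\sigma_i$ |
| $\alpha_*<\alpha\le\alpha_U$ | $n$ |

The first row holds for unequal $r_i$ as well. For $r_*=1$ we have $\alpha_*\approx1.907$, while $\alpha_U=3$. For Pearson's $\chi^2$ loss ($\alpha=3$) with a common ratio $r$, the family (2.1) is defined once $r\ge1$. Bounded regret is possible exactly when $r>1+\sqrt2$.

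The last result explains why we replace the estimator of [5]. Let $\hat\lambda$ minimize their risk estimate [5, (3.1)] over $\tau\ge0$ and $\eta\in[\hat q_1,\hat q_2]$. The endpoints are the $q/2$ and $1-q/2$ sample quantiles, for a fixed $q\in(0,1)$.

**Theorem 4.3.** *Let $|\alpha|<1$, $\sigma_i=1$, $r_i=r>0$ and $\theta_i=(-1)^i$. Along even $n$,*

$$
\liminf_{n\to\infty}\ n^{-1}\operatorname{Reg}(\theta,\hat p[\hat\lambda])>0.
$$

Here the oracle location $0$ lies in $[\hat q_1,\hat q_2]$ with probability tending to one. So the rate in [5, Theorem 4.3] does not hold for $\rho_{n,\alpha}$ as defined there. The proof in [5] controls the risk function of the fixed rules, evaluated at $\hat\lambda$. That quantity depends on $\hat\lambda$ under the true law, whereas the risk of $\hat p[\hat\lambda]$ depends on $\hat\lambda$ under the tilted law. Our result does not contradict their concentration bounds for the risk estimate.

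## 5 Discussion and Future Work

Below $\alpha_*$, learning both shrinkage hyper-parameters costs a bounded amount of logarithmic risk in every dimension. At the single order $\alpha=\alpha_*$, our heteroskedastic bounds differ by a factor $\log n$, and we do not know which is sharp. For $\alpha\ge1$ our estimator uses the bound $M$, and a version without this input would be preferable. We have not studied the numerical evaluation of $N(x)$ or extensions to non-diagonal covariances.

## 6 Proofs

We repeatedly use the following Gaussian integral, valid when $\bar v=av_0+bv_1>0$:

$$
\int\phi(y-m_1;v_1)^a\phi(y-m_0;v_0)^b\,dy=\frac{v_1^{b/2}v_0^{a/2}}{\bar v^{1/2}}\exp\Big\{-\frac{ab(m_1-m_0)^2}{2\bar v}\Big\}. \tag{6.1}
$$

### 6.1 Proofs of Lemmas 2.1 and 2.2

For Lemma 2.1, both $A$ and $Q$ factor over coordinates. By translation and scaling, consider one coordinate with $\eta=0$ and $\sigma=1$. By (6.1),

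$$
\int\hat p(y|x)^ap_\theta(y)^b\,dy=P^{b/2}r^{a/2}G^{-1/2}\exp\{-ab(wx-\theta)^2/(2G)\}. \tag{6.2}
$$

Multiply by $\phi(x-\theta;1)$ and complete the square, using $G+abw=P$. This shows that $X\sim N(P\theta/D,G/D)$ under $Q$, and that

$$
\mathcal R=\frac{(1-w)^2\theta^2}{2D}+\frac{\log D-a\log r-b\log P}{2ab}.
$$

The second term vanishes at $w=0$ and has derivative $wJ/(2DP)$. This gives the risk formula, and the cases $ab=0$ follow by continuity in $\alpha$. The identities $2D+(1-w)D'=J$ and $t(w)=wD/\{(1-w)P\}$ give (2.2). Finally,

$$
\mathbb E_QX=\frac{P\theta}{D},\qquad \mathbb E_QX^2-\frac1{1-w}=\frac{P^2}{D^2}\{\theta^2-t(w)\}.
$$

Restoring the units and using $dw/d\tau=(1-w)^2/\sigma^2$ gives (2.3). ∎

For Lemma 2.2, put $\mathcal D(\lambda)=\mathcal R(\theta,\hat p[\lambda])-\mathcal R(\theta,\hat p_{\mathsf U})$ and $u_i=1-w_i$. Lemma 2.1 gives

$$
\sum_i\Big\{c\,\frac{u_i^2(\theta_i-\eta)^2}{\sigma_i^2}-Cu_i\Big\}\le\mathcal D(\lambda)\le\sum_i\Big\{C\,\frac{u_i^2(\theta_i-\eta)^2}{\sigma_i^2}-cu_i\Big\}.
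$$

We have $\int_0^\infty u_i^2\sigma_i^{-2}\,d\tau=1$ and $u_i\ge(1+M\tau)^{-1}$. Hence, for a large constant $T$,

$$
\int_0^T\mathcal D(0,\tau)\,d\tau\le Cn-cn\log(1+MT)\le-n.
$$

Thus $\inf\mathcal D\le-n/T$. Since $\sum_iu_i\le Mn/\tau$, there is a constant $T'$ such that $\mathcal D\ge-n/(2T)$ whenever $\tau>T'$. For $\tau\le T'$,

$$
\mathcal D\ge c\sum_{i\in\mathcal I}(\theta_i-\eta)^2-Cn\ge cn\eta^2-Cn.
$$

So the infimum is attained in a fixed box. At a minimizer, $\partial_\eta\mathcal D=0$, and $\partial_\tau\mathcal D=0$ if $\tau>0$. If $\tau=0$, minimality gives $\partial_\tau\mathcal D\ge0$, while (2.2) and $t(0)=0$ give the reverse inequality. ∎

### 6.2 Proof of Theorem 4.1 for $\alpha<1$

Here $b>0$. On a fixed bounded set of hyper-parameters, the second derivatives of $\mathcal R_i$ in $(\eta,\tau)$ are bounded by $C(1+\theta_i^2)$. Choose $\lambda\in\mathcal G$ within $2n^{-1/2}$ of $\lambda^*$. Lemma 2.2 and Taylor's theorem give

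$$
\mathcal R(\theta,\hat p[\lambda])\le\mathcal R(\theta,\hat p[\lambda^*])+C.
$$

Let $\Delta_j$ be the mean of $S_j$ under the tilted law of $\hat p[\lambda]$. Choose $\varepsilon_j$ so that $\varepsilon_j\Delta_j=|\Delta_j|$. By (2.3), the first-order change in $\mathcal R$ from $\hat p[\lambda]$ to $\hat p[\lambda,\varepsilon]$ is $-\sum_je_j^*|\Delta_j|$. The Taylor remainder is at most $Cn^{-1}\sum_i(1+\theta_i^2)\le C$. Also $e_j^*\ge c$, because $\sigma_i^2\in[1/M,2M]$ on $\mathcal I$. Therefore

$$
\operatorname{Reg}(\theta,\hat p[\lambda,\varepsilon])\le C-c(|\Delta_1|+|\Delta_2|). \tag{6.3}
$$

Now let $Q$ be the tilted law of $\hat p[\lambda,\varepsilon]$. Each hyper-parameter has moved by at most $n^{-1/2}$. The Gaussian description in Lemma 2.1 thus gives

$$
|\mathbb E_QS_j-\Delta_j|+\operatorname{Var}_QS_j\le Cn^{-1}\sum_i(1+\theta_i^2)\le C.
$$

Put $k=\max(1,-a)$. Each $S_j$ is a Gaussian polynomial of degree at most two, so its $L^{4k}$ norm is at most a constant times its $L^2$ norm. By Cauchy–Schwarz,

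$$
\|1/W_\lambda\|_{L^k(Q)}\le C(1+\Delta_1^2)(1+\Delta_2^2). \tag{6.4}
$$

For fixed $\eta$, the values of $S_2$ on the grid lie in an arithmetic progression with step $|\mathcal I|/n\ge1/2$. The same holds for $S_1$ as $\eta$ varies. The sum of $(1+s^2)^{-1}$ over such a progression is at most $1+2\pi<8$. Hence the weights sum to at most $64$, and

$$
\hat p_\alpha\ge W_\lambda\,\hat p[\lambda,\varepsilon]/256.
$$

Since $b>0$, the functional $\mathcal R(\theta,\cdot)$ is decreasing in the pointwise order. For $a\ne0$ it follows that

$$
\mathcal R(\theta,\hat p_\alpha)-\mathcal R(\theta,\hat p[\lambda,\varepsilon])\le-\frac1{ab}\log\mathbb E_Q(W_\lambda/256)^a\le\frac1b\log\|256/W_\lambda\|_{L^k(Q)}.
$$

The last step is the power mean inequality. For $a=0$ the middle term is $\mathbb E_Q\log(256/W_\lambda)$, and the same bound holds. Together with (6.3) and (6.4), this yields

$$
\operatorname{Reg}(\theta,\hat p_\alpha)\le C+\sum_{j=1}^2\big\{b^{-1}\log(1+\Delta_j^2)-c|\Delta_j|\big\}\le C.\qquad∎
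$$

### 6.3 Proofs of Lemmas 3.1 and 3.2

For Lemma 3.1, suppress the coordinate index and use

$$
(x-\mu)^2-\frac\beta r(y-\mu)^2=\frac{r-\beta}{r}(z-\mu)^2-\frac{\beta}{r-\beta}(y-x)^2.
$$

It shows that $\phi(x-\mu;1)\phi(y-\mu;r)^b$ is a constant multiple of $\phi(z-\mu;r/(r-\beta))\,\hat p_{\mathsf U}(y|x)^b$.

Change variables from $y$ to $z$ at fixed $x$, and put $d=\beta^2/(r-\beta)$. The densities $\hat p_{\mathsf U}$ and $p[m,u]$ become $\phi(z-x;d)$ and

$$
q(z|x)=\phi\big(z-x-\kappa(x-m);\,d(1+\kappa)\big)=\frac1{1+\kappa}\,\phi\Big(x-m-\frac{z-m}{1+\kappa};\,\frac d{1+\kappa}\Big). \tag{6.5}
$$

The Jacobians cancel because $a+b=1$. Integrate first over $x$ with the whole vector $z$ fixed, so that $m(z)$ and $u(z)$ are constants. By (6.1), each coordinate contributes

$$
\int q(z|x)^a\phi(z-x;d)^b\,dx=\frac{\exp\{a\beta f(u)(z-m)^2/2\}}{(1+\kappa)^{a/2}(1+a\kappa)^{1/2}}.
$$

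The product of these factors is $e^{a\beta U}$. Taking $u=0$ identifies the remaining constant as $A(\theta,\hat p_{\mathsf U})$. ∎

For Lemma 3.2, the kernel defining $\|\cdot\|_*$ has Fourier transform proportional to $(1+|\xi|^2)^{-5/2}$ on $\mathbb R^2$. So (3.2) is strictly convex and weakly continuous, and it has a unique minimizer. Any $F\in C^3(\Lambda)$ extends to a function with Sobolev $H^{5/2}(\mathbb R^2)$ norm at most $C\|F\|_{C^3}$. By Cauchy–Schwarz in the Fourier domain,

$$
\Big|\int F\,d(\omega-\omega')\Big|\le C\|F\|_{C^3}\|\omega-\omega'\|_*. \tag{6.6}
$$

Differentiation gives

$$
f_i'(u)=\frac{u\{2+(1+a)\kappa_i\}}{(r_i-\beta)(1+\kappa_i)^2(1+a\kappa_i)^2},\qquad \frac{h_i'(u)}{f_i'(u)}=\frac{(1+\kappa_i)(1+a\kappa_i)}{u}.
$$

On $\Lambda$, $u_i$ lies in $[(1+MK)^{-1},1]$, and $f_i,f_i'\in[c,C]$ on this interval. The function $H_i=h_i\circ f_i^{-1}$ satisfies

$$
H_i''(f_i(u))=-\frac{1-a\kappa_i^2}{u^2f_i'(u)},\qquad a\kappa_i^2\le\frac{(1+\beta)\beta^2}{(r_*-\beta)^2}.
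$$

The threshold (1.1) enters here. It gives $H_i''\le0$ for $\alpha\le\alpha_*$, and $H_i''\le-c$ for $\alpha<\alpha_*$.

Write $\omega=\omega_z$ and $\operatorname{Var}(\omega)=\operatorname{Var}_\omega\eta+\operatorname{Var}_\omega\tau$. By the definition of $(\hat m,\hat u)$,

$$
\int U_\lambda\,d\omega-U(\hat m,\hat u;z)=\frac12\sum_i\Big\{\int F_i(m_i-\hat m_i)^2\,d\omega+H_i\Big(\int F_i\,d\omega\Big)-\int H_i(F_i)\,d\omega\Big\}. \tag{6.7}
$$

Every summand is nonnegative. For $i\in\mathcal I$ we have $\partial_\eta m_i\ge c$ and $\partial_\tau F_i\le-c$. Hence (6.7) is at least $c_1n\operatorname{Var}(\omega)$ when $\alpha<\alpha_*$, for some constant $c_1>0$.

Compare $\omega$ with point masses in (3.2), and use $1-(1+s)e^{-s}\le s^2/2$:

$$
\int U_\lambda\,d\omega-\min_\Lambda U_\lambda\le\gamma(1-\|\omega\|_*^2)\le\gamma\min\{1,\operatorname{Var}(\omega)\}.
$$

Subtracting (6.7) proves (3.3), both for $\gamma=c_0n$ with $c_0\le c_1$ and for $\gamma=1$.

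Next, add the first-order optimality inequalities at $z$ and $z'$:

$$
2\gamma\|\omega_z-\omega_{z'}\|_*^2\le\int\{U_\lambda(z')-U_\lambda(z)\}\,d(\omega_z-\omega_{z'}).
$$

The functions $F_i$ and $F_im_i$ are bounded in $C^3(\Lambda)$, uniformly in $i$. So (6.6) gives

$$
\|\omega_z-\omega_{z'}\|_*\le \frac C\gamma\sum_j(1+|z_j|+|z_j'|)\,|z_j-z_j'|.
$$

Applying (6.6) again proves the first bound in (3.4). The second follows because $f_i,f_i'\ge c$. ∎

### 6.4 Proof of Theorem 4.1 for $1\le\alpha\le\alpha_*$

*The case $\alpha=1$.* The risk is $\sum_i\mathbb E(\hat\mu_i-\mu_i)^2/(2r_i)$, where $\hat\mu_i=X_i-\hat u_i(X_i-\hat m_i)$. By Stein's identity it equals

$$
\sum_i\frac1{2r_i}+\mathbb E\,U(\hat m,\hat u;X)-\sum_i\frac1{r_i}\mathbb E\{(X_i-\hat m_i)\partial_i\hat u_i-\hat u_i\partial_i\hat m_i\}.
$$

The risk of $\hat p[\lambda^*]$ is $\sum_i(2r_i)^{-1}+\mathbb E\,U_{\lambda^*}(X)$. Lemma 3.2 bounds the difference by $1+Cn^{-1}\sum_i\mathbb E(1+X_i^2)\le C$.

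*Reduction to the normalizer for $\alpha>1$.* Put $A^*=A(\theta,\hat p[\lambda^*])\ge1$. Lemma 3.1 and (3.3) give $A(\theta,\tilde p)\le e^{a\beta}A^*$.

The region $\|x\|^2>Ln$ contributes $A(\theta,\hat p_{\mathsf U})\,Q(\|X\|^2>Ln)$ to $A(\theta,\hat p_\alpha)$, where $Q$ is the tilted law of $\hat p_{\mathsf U}$. The first factor is at most $e^{Cn}$. Under $Q$ the $X_i$ are independent Gaussians with means $\mu_i$ and bounded variances, and $\|\mu\|^2\le M^2n$. So this contribution is at most $1$ when $L$ is a large enough constant. Consequently,

$$
a\beta\operatorname{Reg}(\theta,\hat p_\alpha)\le\log\Big\{1+e^{a\beta}\sup_{\|x\|^2\le Ln}N(x)^{-a}\Big\}. \tag{6.8}
$$

*A lower bound on the normalizer.* Fix $x$ with $\|x\|^2\le Ln$. Let $\hat\kappa_i=\beta\hat u_i/(r_i-\beta)$ and $s_i=\{d_i(1+\hat\kappa_i)\}^{1/2}$. Define $T:\mathbb R^n\to\mathbb R^n$ by

$$
T_i(z)=\frac{z_i-x_i-\hat\kappa_i(z)\{x_i-\hat m_i(z)\}}{s_i(z)}.
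$$

By (6.5), $N(x)=\int\phi_n(T(z))\prod_is_i(z)^{-1}\,dz$, where $\phi_n$ is the standard Gaussian density. This integral is finite because $\hat m_i$ and $\hat\kappa_i\ge0$ are bounded.

For $\|\xi\|^2\le2n$, the continuous map

$$
z\mapsto\big(x_i+\hat\kappa_i(z)\{x_i-\hat m_i(z)\}+s_i(z)\xi_i\big)_{i\le n}
$$

takes values in a fixed ball $\mathcal Z=\{\|z\|^2\le Cn\}$. By Brouwer's theorem it has a fixed point, and that point satisfies $T(z)=\xi$. Thus $T(\mathcal Z)$ contains $\{\|\xi\|^2\le2n\}$, which has standard Gaussian measure at least $1/2$.

Write $\partial_jT_i=s_i^{-1}(\delta_{ij}+B_{ij})$. The area formula for locally Lipschitz maps [3] implies

$$
\frac12\le\int_{T(\mathcal Z)}\phi_n\le\int_{\mathcal Z}\phi_n(T(z))\,|\det\nabla T(z)|\,dz\le N(x)\operatorname*{ess\,sup}_{\mathcal Z}|\det(\mathrm{Id}+B)|. \tag{6.9}
$$

By the chain rule, row $i$ of $B$ is a linear combination of the gradients of $\int F_i\,d\omega_z$ and $\int\eta F_i\,d\omega_z$. The coefficients are bounded by $C(1+|x_i|+|z_i|)$. So (3.4) gives

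$$
|B_{ij}|\le \frac C\gamma(1+|x_i|+|z_i|)(1+|z_j|),\qquad |\operatorname{tr}B|+\|B\|_F\le \frac{Cn}\gamma\quad\text{on }\mathcal Z.
$$

If $\alpha<\alpha_*$, apply $s\le e^{s-1}$ to the eigenvalues of $(\mathrm{Id}+B)^\top(\mathrm{Id}+B)$. This yields

$$
|\det(\mathrm{Id}+B)|\le\exp(\operatorname{tr}B+\|B\|_F^2/2)\le C.
$$

Now (6.8) and (6.9) give bounded regret.

*The critical order.* Let $\alpha=\alpha_*$, so that $\gamma=1$ and $\|B\|_F\le Cn$. With $k_i=\beta/(r_i-\beta)$,

$$
F_i=\big\{(r_i-\beta)(1+k_i+\tau/\sigma_i^2)(1+ak_i+\tau/\sigma_i^2)\big\}^{-1}.
$$

These functions are holomorphic and uniformly bounded on $\operatorname{Re}\tau>-1/(2M)$. Their Chebyshev coefficients on $[0,K]$ therefore decay geometrically, uniformly in $i$. So each $F_i$ is within $n^{-3}$ in $C^3[0,K]$ of a polynomial of degree $\ell\le C\log(en)$.

Substitute these polynomials in the two gradients describing each row of $B$. By (3.4), this writes $B=B'+B''$ with $\|B''\|_F\le Cn^{-2}$. The rows of $B'$ lie in the span of the gradients of $\int\tau^k\,d\omega_z$ and $\int\eta\tau^k\,d\omega_z$ for $0\le k\le\ell$. Hence all but $2\ell+2$ singular values $\varsigma_j$ of $B$ are at most $Cn^{-2}$, and

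$$
|\det(\mathrm{Id}+B)|\le\prod_j(1+\varsigma_j)\le(1+Cn)^{2\ell+2}(1+Cn^{-2})^n\le e^{C\log^2(en)}.
$$

If all $(\sigma_i,r_i)$ coincide, then $B$ has rank at most two, and the bound becomes $(1+Cn)^2$. In both cases (6.8) and (6.9) finish the proof. ∎

### 6.5 Proof of Theorem 4.2

*Part (a).* Take $\theta^\pm=\pm n^{-1/2}\mathbf 1$. At both points the oracle has risk zero, attained with $\tau=0$. The centered generator $\{1-s^a+a(s-1)\}/(ab)$ is at least $c(\sqrt s-1)^2$, as are its limits at $ab=0$. Indeed, the ratio of the two functions is positive and continuous, with positive or infinite limits at $0$, $1$ and $\infty$. Thus $R\ge c\,\mathbb E\,d_H^2(\hat p,p_\theta)$, where $d_H$ is Hellinger distance.

By A1, $d_H(p_{\theta^+},p_{\theta^-})\ge c$, and the two laws of $X$ have total variation distance at most $1-c$. For every $x$, the density $\hat p(\cdot|x)$ is at Hellinger distance at least $c/2$ from one of the two targets. Integrating against the minimum of the two densities of $X$ gives $\max_\pm R(\theta^\pm,\hat p)\ge c$. The same then holds for $\mathcal R$.

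*Part (b): reduction to a product integral.* Let $\epsilon>0$ be at most a small constant. We compare $\theta=0$ with $\theta$ uniform on $\{-\epsilon,\epsilon\}^n$. The quantity $A_\epsilon=A(\theta,\hat p[0,\epsilon^2])$ is the same for all sign patterns.

Expectations below are taken under $\theta=0$ in standardized coordinates, and $\mathbb E_Y$ integrates over $Y$ with $X$ fixed. Put

$$
t_i=\frac{\epsilon^2}{\sigma_i^2},\qquad V_i=X_i-\frac{\beta Y_i}{r_i},\qquad \psi_i=\log\cosh(\sqrt{t_i}\,V_i)-\frac{t_i}2\Big(1-\frac\beta{r_i}\Big),\qquad \psi=\sum_i\psi_i-\log A_\epsilon.
$$

A change of measure shows that the average of $A(\theta,\hat p)/A_\epsilon$ over the signs is $\mathbb E[(\hat p/p_0)^ae^\psi]$. If $\hat p$ has maximal regret $\Delta$, it follows that

$$
2e^{a\beta\Delta}\ge\mathbb E[(\hat p/p_0)^a(1+e^\psi)].
$$

Since $\mathbb E_Y(\hat p/p_0)=1$, Hölder's inequality gives $\mathbb E_Y[(\hat p/p_0)^aF]\ge(\mathbb E_YF^{-1/\beta})^{-\beta}$ for every positive $F$. Use it with $F=e^{\psi/2+|\psi|/2}\le1+e^\psi$:

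$$
2e^{a\beta\Delta}\ge\mathbb E\Big[\big(\mathbb E_Ye^{-\psi/(2\beta)}\big)^{-\beta}\big(\tilde{\mathbb E}\,e^{-|\psi|/(2\beta)}\big)^{-\beta}\Big]. \tag{6.10}
$$

Here $\tilde{\mathbb E}$ refers to the conditional law of $Y$ given $X$, tilted by $e^{-\psi/(2\beta)}$.

*The second factor.* Under this conditional law the $V_i$ are independent, with densities proportional to

$$
\phi(v-X_i;\beta^2/r_i)\cosh(\sqrt{t_i}\,v)^{-1/(2\beta)}.
$$

The logarithms of these densities are concave, with second derivatives at least $-C$. So the densities are bounded by a constant, uniformly in $X$.

For small $\delta$, consider the set of $v$ on which $\log\cosh(\sqrt{t_i}\,v)$ lies in a given interval of length $\delta t_i$. By convexity and symmetry, its measure is largest for the interval $[0,\delta t_i]$, where it is at most $C\sqrt\delta$. Hence each $\psi_i$ with $i\in\mathcal I$ puts mass at most $1/2$ on every interval of length $c\epsilon^2$.

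We now use the Kolmogorov–Rogozin inequality [12]. It states that if each of $k$ independent variables puts mass at most $1/2$ on every interval of a given length, then their sum puts mass at most $C/\sqrt k$ on every interval of that length. Thus $\psi$ puts mass at most $C/(\epsilon^2\sqrt n)$ on every unit interval. Uniformly in $X$,

$$
\tilde{\mathbb E}\,e^{-|\psi|/(2\beta)}\le\min\{1,\ C/(\epsilon^2\sqrt n)\}. \tag{6.11}
$$

*The first factor.* Its expectation is $\exp(\sum_i\Phi_i-\frac12\log A_\epsilon)$, where

$$
\Phi_i=\log\mathbb E\big[(\mathbb E_Ye^{-\psi_i/(2\beta)})^{-\beta}\big].
$$

We expand $\Phi_i$ in $t_i$ and drop the index. The function $s\mapsto\log\cosh\sqrt s$ has bounded derivatives of orders one to three on $[0,\infty)$. So the first three $t$-derivatives of $\psi_i$ are bounded by polynomials in $V$. Also $\psi_i\ge-t/2$, and Jensen's inequality bounds the inner expectation below by $e^{-Ct(1+X^2)}$. For small $t$ we may therefore differentiate three times under both integrals, with uniform bounds. This gives

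$$
\Phi=\tfrac12\mathbb E\psi_i+\tfrac18\big\{\operatorname{Var}(\mathbb E_Y\psi_i)-\beta^{-1}\mathbb E\operatorname{Var}_Y\psi_i\big\}+O(t^3).
$$

Now $\log\cosh(\sqrt t\,V)=tV^2/2-t^2V^4/12+O(t^3V^6)$ and $V|X\sim N(X,\beta^2/r)$. Also $(1+\beta^2/r)^2=1+\beta\Gamma$. Up to errors $O(t^3)$,

$$
\mathbb E\psi_i=\frac{a\beta t}{2r}-\frac{(1+\beta\Gamma)t^2}4,\qquad \operatorname{Var}(\mathbb E_Y\psi_i)=\frac{t^2}2,\qquad \mathbb E\operatorname{Var}_Y\psi_i=\frac{\beta\Gamma t^2}2.
$$

By Lemma 2.1, this coordinate contributes to $\log A_\epsilon$ the amount

$$
a\beta\,\varrho\Big(t,\frac t{1+t}\Big)=\frac{a\beta t}{2r}-\frac{a\Gamma t^2}4+O(t^3).
$$

Subtracting half of it from $\Phi$, and using $a=1+\beta$, leaves $(\Gamma-1)t^2/16+O(t^3)$.

*Conclusion.* Combining this expansion with (6.10) and (6.11),

$$
a\beta\Delta\ge\frac{n\bar\Gamma\epsilon^4}{16}-Cn\epsilon^6+\beta\max\{0,\log(\epsilon^2\sqrt n)\}-C.
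$$

The choice $\epsilon^2=cn^{-1/3}$ gives the logarithmic bound. If $\bar\Gamma>0$, the choice $\epsilon^2=c\bar\Gamma$ is allowed because $\bar\Gamma\le C$, and it gives the linear bound. ∎

### 6.6 Proof of Theorem 4.3

Here $ab>0$, and constants may also depend on $q$. For even $n$,

$$
\mathcal R(\theta,\hat p[\lambda])=n\varrho(1+\eta^2,w),\qquad w=\tau/(1+\tau).
$$

Let $n\varrho^*$ be its minimum and put $A^*=e^{-abn\varrho^*}$. Let $Q_\lambda$ be the tilted law of $\hat p[\lambda]$. The estimator $\hat\lambda$ minimizes $\varrho(\hat s(\eta),w)$, where $\hat s(\eta)=n^{-1}\sum_i(X_i-\eta)^2-1$.

Choose $L$ so that $\Omega=\{\|X\|^2\le Ln\}$ satisfies $\Pr(\Omega^c)\le e^{-n}A^*$. Since $\int\hat p^ap_\theta^b\le1$, the event $\Omega^c$ contributes at most $e^{-n}A^*$ to $A(\theta,\hat p[\hat\lambda])$.

On $\Omega$ the two sample quantiles are bounded, and hence so are $\hat\eta$ and $\hat s(\hat\eta)$. Because $t(w)\to\infty$ as $w\to1$, (2.2) shows that $\hat\tau$ is bounded too. It also shows that

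$$
\hat s(\hat\eta)=t(\hat w)\quad\text{whenever }\hat\tau>0. \tag{6.12}
$$

Let $\Lambda'$ be a fixed compact box containing $\hat\lambda$ on $\Omega$.

The function $g(\lambda)=\mathbb E_{Q_\lambda}\hat s(\eta)-t(w)$ is continuous and does not depend on the even integer $n$. At any oracle point, (2.2) forces $\tau>0$, and (2.3) gives $\mathbb E_{Q_\lambda}\hat s(\eta)=\tau$. Therefore $g(\lambda)=abw^2/P>0$ there. By compactness, there is $\delta_0>0$ such that every $\lambda\in\Lambda'$ satisfies at least one of

$$
\text{(i)}\ \ \varrho(1+\eta^2,w)\ge\varrho^*+\delta_0,\qquad\qquad\text{(ii)}\ \ \min\{\tau,g(\lambda)\}\ge\delta_0.
$$

Take a finite $\delta$-net of $\Lambda'$ with $\delta<\delta_0$. For each net point put $\Omega_\lambda=\Omega\cap\{|\hat\lambda-\lambda|\le\delta\}$. By (6.2), on $\Omega$ the function $\lambda\mapsto\log\int\hat p[\lambda]^ap_\theta^b$ is $Cn$-Lipschitz on $\Lambda'$. So $\Omega_\lambda$ contributes at most

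$$
e^{C\delta n}A(\theta,\hat p[\lambda])\,Q_\lambda(\Omega_\lambda)
$$

to $A(\theta,\hat p[\hat\lambda])$.

In case (i), $A(\theta,\hat p[\lambda])\le e^{-ab\delta_0n}A^*$.

In case (ii), (6.12) gives $|\hat s(\eta)-t(w)|\le C\delta$ on $\Omega_\lambda$. For small $\delta$, this places $\hat s(\eta)$ at least $\delta_0/2$ below its $Q_\lambda$-mean. Under $Q_\lambda$, $\hat s(\eta)+1$ is an average of independent squared Gaussians with bounded means and variances. Bernstein's inequality gives $Q_\lambda(\Omega_\lambda)\le e^{-cn}$, with $c$ independent of $\delta$. Also $A(\theta,\hat p[\lambda])\le A^*$.

Fix $\delta$ small enough that $C\delta$ is less than half of both exponents, and sum over the net. We obtain $A(\theta,\hat p[\hat\lambda])\le Ce^{-cn}A^*$, which proves the theorem. ∎
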